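# A Transition at p = 4 in the $L_p$ Central Limit Theorem under One-Point Strong Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bounded stationary ergodic sequence in Hilbert space obeys the central limit theorem when the strong mixing coefficients between its past and a single future observation are summable. We show that, among the infinite-dimensional spaces $L_p$ with $2\le p<\infty$, this statement holds exactly when $p<4$. For $p>4$, a nonincreasing bound $a(t)$ on these coefficients guarantees the theorem for all such sequences if and only if $\sum_t t^{p/4-1}a(t)<\infty$. For $p=4$, the rate $t^{-1}(\log t)^{-b}$ suffices when $b>2$ and fails when $b<2$. With Rosenblatt's coefficients, which involve the entire future, the Hilbert space condition suffices for every $p\in[2,\infty)$.

*Keywords:* Strong mixing, $L_p$ space, Central limit theorem, Markov chains

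## 1. Introduction

Let $(X_t)$ be a stationary Markov chain and let $\xi_t=T(X_t)$ be centered, where $T$ takes values in a separable Hilbert space. Stachurski [14] proves a central limit theorem (CLT) for $(\xi_t)$ under geometric ergodicity by reducing it to the conditions

$$\mathbb E\|\xi_0\|^{2+\delta}<\infty\quad\text{and}\quad\sum_{t\ge1}t^{2/\delta}\alpha(t)<\infty \tag{1}$$

of Merlevède, Peligrad and Utev [11]. His mixing coefficient $\alpha(t)$ involves only one future observation, and he notes that for Markov processes this makes no difference. In Hilbert space, one future observation is enough for all stationary ergodic sequences, provided that it is compared with the whole past (Dedecker and Merlevède [5]).

In this paper we ask how far the Hilbert space assumption can be relaxed along the scale $L_p$. We construct counterexamples for every $p\ge4$. For bounded sequences and $p\ne4$, we prove matching positive results that identify the sufficient mixing rates exactly. We also show that the obstruction disappears when the coefficient involves the whole future.

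The closest earlier results in $L_p$ are the projective criteria of Bigot [2] and Cuny [4, theorem 1.1]. For bounded sequences, combining them with lemma 4.2 below gives the respective sufficient conditions

$$\sum_t\alpha(t)^{2/p}<\infty\quad\text{and}\quad\sum_t t^{-1/2}\alpha(t)^{\min\{1/2,\,2/p\}}<\infty.$$

Our conditions are strictly weaker than both for $p>2$, $p\ne4$. At $p=4$ our sufficient condition is the one obtained from [4]. The sharpness of summability on the real line is a classical subject (see [8]). To our knowledge, the lower bounds for $p\ge4$ are new.

## 2. Set Up

Fix $2\le p<\infty$. Let $L_p=L_p(\mu)$ be real, separable and infinite-dimensional, with $\mu$ σ-finite. It contains an isometric copy of $\ell_p$. We write $\|\cdot\|$ for its norm, $\|\cdot\|_q$ for the norm of $L_q(\mu)$, and $N_\nu(Y):=(\mathbb E\|Y\|^\nu)^{1/\nu}$. Products and powers of functions are taken pointwise, using jointly measurable versions. Constants $C$ depend only on the exponents involved.

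For σ-algebras $\mathscr A$ and $\mathscr B$, put

$$\alpha(\mathscr A,\mathscr B):=\sup_{A\in\mathscr A,\,B\in\mathscr B}|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|.$$

Let $\rho(\mathscr A,\mathscr B)$ be their maximal correlation, so that $\alpha\le\rho$.

Given a strictly stationary sequence $(\xi_t)_{t\in\mathbb Z}$, let $\mathscr F_t:=\sigma(\xi_s:s\le t)$, $\mathbb E_t:=\mathbb E[\,\cdot\mid\mathscr F_t]$ and $S_n:=\xi_1+\dots+\xi_n$. For $t\ge0$, the *one-point* and *Rosenblatt* coefficients are

$$\alpha(t):=\alpha(\mathscr F_0,\sigma(\xi_t))\quad\text{and}\quad\alpha_\infty(t):=\alpha(\mathscr F_0,\sigma(\xi_s:s\ge t)).$$

Both are nonincreasing. Both dominate the coefficient $\alpha(\sigma(\xi_0),\sigma(\xi_t))$ used in [14], so our counterexamples apply to that coefficient too.

Let $Q_Z$ be the nonincreasing rearrangement of $|Z|$ on $(0,1)$, and set $Q:=Q_{\|\xi_0\|}$. A centered sequence *satisfies the CLT* if $n^{-1/2}S_n$ converges in law in $L_p$ to a centered Gaussian.

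We use four standard facts.

**(F1)** If the σ-algebras $\mathscr A_j\vee\mathscr B_j$ are independent, then [3, theorem 5.1]

$$\alpha(\vee_j\mathscr A_j,\vee_j\mathscr B_j)\le\sum_j\alpha(\mathscr A_j,\mathscr B_j),\qquad\rho(\vee_j\mathscr A_j,\vee_j\mathscr B_j)=\sup_j\rho(\mathscr A_j,\mathscr B_j).$$

**(F2)** Real square integrable variables satisfy $|\mathrm{Cov}(U,V)|\le4\int_0^{\alpha(\sigma(U),\sigma(V))}Q_UQ_V$ [13, chapter 1].

**(F3)** A real, centered, square integrable, stationary ergodic sequence with $\sum_t\int_0^{\alpha(t)}Q^2<\infty$ satisfies the CLT, possibly with zero variance [6], [13, chapter 4].

**(F4)** The function $\|\cdot\|^2$ has a Lipschitz derivative on $L_p$. For $2\le\nu<\infty$, martingale differences in $L_p$ satisfy $N_\nu(\sum_id_i)^2\le C\sum_iN_\nu(d_i)^2$. See, for example, [12].

## 3. Main Results

Call a nonincreasing sequence $a\colon\mathbb N\to[0,\infty)$ *sufficient for $L_p$* if the CLT holds for every bounded, centered, stationary ergodic sequence in $L_p$ with $\alpha(t)\le a(t)$ for all $t\ge1$.

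**Theorem 3.1.** *Let $a$ be nonincreasing.*

1. *If $2\le p<4$, then $a$ is sufficient for $L_p$ if and only if $\sum_ta(t)<\infty$.*
2. *If $4<p<\infty$, then $a$ is sufficient for $L_p$ if and only if $\sum_tt^{p/4-1}a(t)<\infty$.*
3. *If $\sum_t\sqrt{a(t)/t}<\infty$, then $a$ is sufficient for $L_4$. The rate $a(t)=t^{-1}\log^{-b}(t+1)$ is sufficient for $L_4$ when $b>2$, and is not when $0\le b<2$.*

*In each negative case there is an example for which $n^{-1/2}\|S_n\|$ is not bounded in probability.*

Taking $1<b<2$ shows that summability already fails in $L_4$. We do not obtain an exact criterion at $p=4$, and the case $b=2$ is left open. Taking $a(t)=t^{-p/4}$ shows that (1), with one-point coefficients, does not imply the CLT in $L_p$ when $p>4+8/\delta$. In all these examples, every continuous linear functional satisfies the CLT, by (F3).

The second result shows that such examples cannot be built with Rosenblatt's coefficients.

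**Theorem 3.2.** *Let $2\le p<\infty$. A centered stationary sequence in $L_p$ satisfies the CLT whenever*

$$D:=\mathbb E\|\xi_0\|^2+\sum_{t\ge1}\int_0^{\alpha_\infty(t)}Q(u)^2\,du<\infty. \tag{2}$$

Condition (2) is the Hilbert space condition of [11]. By Hölder's inequality, it follows from (1) with $\alpha_\infty$ in place of $\alpha$. Hence, when $\xi_t=T(X_t)$ for a stationary Markov chain, (1) remains sufficient in all these spaces if the coefficients are those of the chain itself. These are the coefficients that [14] ultimately estimates.

### 3.1. Example

Let $(X_t)$ be stationary and ergodic, let $\mu$ be a probability measure, and let $(B_y)$ be a jointly measurable family of sets. Put

$$F_n(y):=\frac1n\sum_{t=1}^n\mathbb 1\{X_t\in B_y\},\qquad F(y):=\mathbb P\{X_0\in B_y\}.$$

Half-lines with $p=2$ give the example in [14]. Suppose that the one-point coefficients of $(X_t)$ are $O(t^{-\theta})$. By theorem 3.1, $\|F_n-F\|=O_P(n^{-1/2})$ whenever $\theta>\max\{1,p/4\}$.

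For $p>4$ this can fail at $\theta=p/4$. The counterexample in $\ell_p$ constructed below has symmetric coordinates $\xi_t(y)=\pm c_y$, with $c_y>0$ deterministic. Take $X_t=\xi_t$, $B_y=\{x:x(y)>0\}$ and $\mu\{y\}$ proportional to $c_y^p$. Then $\|F_n-F\|$ is a constant multiple of $\|S_n\|/n$.

## 4. Proof of theorem 3.1

### 4.1. The counterexamples

If $R$ takes finitely many values and is independent of $\mathscr B$, then conditioning on $R$ gives

$$\alpha(\mathscr A,\mathscr B)\le\sum_r\mathbb P\{R=r\}\,\alpha(\mathscr A,\mathscr B\mid R=r). \tag{3}$$

We first reduce the problem to finite sequences. Call $\zeta=(\zeta_1,\dots,\zeta_n)$ a *block* if the $\zeta_i$ are identically distributed in the unit ball of some $\ell_p^N$, and $-\zeta$ has the same law as $\zeta$. Set

$$\bar\alpha(t):=\frac1n\sum_{i=t+1}^n\alpha\big(\sigma(\zeta_1,\dots,\zeta_{i-t}),\sigma(\zeta_i)\big).$$

**Lemma 4.1.** *Suppose that for all $\varepsilon,L>0$ there is a block with*

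$$\bar\alpha(t)\le\varepsilon a(t)\ \ (t\ge1)\quad\text{and}\quad\mathbb P\{\|\zeta_1+\dots+\zeta_n\|\ge L\sqrt n\}\ge\tfrac12. \tag{4}$$

*Then there is a symmetric stationary ergodic sequence in the unit ball of $\ell_p$ with $\alpha(t)\le a(t)$ for $t\ge1$, such that $n^{-1/2}\|S_n\|$ is not bounded in probability.*

*Proof.* For $j\ge1$, choose a block with $\varepsilon=2^{-j}$ and $L=L_j\ge4^j$, and let $n_j$ be its length. Append independent terms with the same marginal law until its length is a prime $m_j\in[n_j,2n_j]$. Since (4) forces $n_j\ge L_j^2$, we can choose the $L_j$ successively so that these primes are distinct.

Concatenate independent copies of the extended block, and shift by an independent uniform phase modulo $m_j$. This gives a stationary sequence $\xi^{(j)}$. Each single term is independent of the phase, so (3) and (F1) bound its one-point coefficients by $2^{-j}a(t)$. Take these sequences independent and put

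$$\xi_t:=\bigoplus_{j\ge1}2^{-j}\xi_t^{(j)}\in\ell_p.$$

Then $\|\xi_t\|\le1$, and $\alpha(t)\le a(t)$ by (F1).

To check ergodicity, consider the first $J$ components. Given their phases, consecutive segments of length $m_1\cdots m_J$ form a stationary 1-dependent sequence. An invariant event therefore has conditional probability zero or one. This value does not depend on the phases, because the shift permutes the phase vectors in a single cycle. Ergodicity passes to the limit $J\to\infty$.

Finally, the first $2m_j$ terms of $\xi^{(j)}$ contain a full copy of the original block. Given the phase, its sum is symmetric and independent of the other terms. Thus

$$\mathbb P\{\|S_{2m_j}\|\ge2^{-j}L_j\sqrt{n_j}\}\ge\tfrac14.$$

Since $2m_j\le4n_j$ and $2^{-j}L_j\to\infty$, the lemma follows. □

For parts 1 and 2, let $\beta:=\max\{1,p/4\}$ and suppose that $\sum_tt^{\beta-1}a(t)=\infty$. By Cauchy condensation, the series still diverges when $a(t)$ is replaced by $\min\{\varepsilon a(t),1/t\}$. We may therefore assume that $\varepsilon=1$ and $a(t)\le1/t$. The numbers $d_k:=a(2^k)-a(2^{k+1})\ge0$ then satisfy

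$$\sum_{k\ge0}d_k\le1,\qquad\sum_{k:\,2^k>t}d_k\le a(t),\qquad\sum_{k\ge0}2^{k\beta}d_k=\infty. \tag{5}$$

The last statement holds because $\sum_k2^{k\beta}a(2^k)\le2\sum_k2^{k\beta}d_k$.

**The case $p<4$.** A real block of a familiar kind is enough. Choose $K$ with $\sum_{k\le K}2^kd_k\ge8L^2$. Partition $\{1,\dots,n\}$ into $\lfloor nd_k2^{-k}\rfloor$ intervals of length $2^k$ for each $k\le K$, together with singletons. Give the intervals independent fair signs, and let $\zeta_i$ be the sign of the interval containing $i$.

Only intervals longer than $t$ contribute to $\bar\alpha(t)$, so $\bar\alpha\le a$ by (5). As $n\to\infty$, the standardized sum is asymptotically normal, and the variance of the sum is at least $(8-o(1))L^2n$. Hence (4) holds for large $n$.

**The case $p>4$.** Put $\Lambda:=2L^{p/2}$ and $r_k:=\Lambda2^{-kp/4}$. Choose $k_0$ with $r_{k_0}\le1$, and then $K$ with

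$$\Sigma:=\sum_{k=k_0}^K2^{kp/4}d_k\ge\Lambda.$$

Let $n:=2^K$. Draw $R\in\{k_0,\dots,K\}$ with $\mathbb P\{R=k\}=2^{kp/4}d_k/\Sigma$. Given $R=k$, generate $N$ independent sequences of $n$ signs as follows.

- With probability $r_k^2$ the sequence is *slow*. It is then constant on consecutive intervals of length $2^k$, with independent fair signs on different intervals.
- Otherwise all $n$ signs are independent and fair.

Let $\zeta_i\in\ell_p^N$ be $N^{-1/p}$ times the vector of signs at time $i$. Its law is uniform whatever the value of $R$.

Condition on $R=k$ and consider one coordinate. Its sign at time $i$ is independent of its history up to time $i-t$ if $t\ge2^k$. For any $t\geq 1$, the conditional mean of this sign, given that history and the type of the sequence, is bounded in absolute value by $\mathbb 1\{\text{slow}\}$. Every centered function of a fair sign is a multiple of that sign. The maximal correlation between the history and the sign is therefore at most $r_k$.

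By (F1), the same bound holds for all $N$ coordinates together. From (3) and (5),

$$\bar\alpha(t)\le\sum_{k:\,2^k>t}\mathbb P\{R=k\}\,r_k\le\sum_{k:\,2^k>t}d_k\le a(t).$$

Given $R=k$, the sum of the $n$ signs in one coordinate has $p$-th absolute moment at least

$$r_k^2\,(2^kn)^{p/2}=4L^pn^{p/2}.$$

Now $\|\sum_i\zeta_i\|^p$ is the average of the $p$-th absolute powers of $N$ such sums, which are conditionally independent. The law of large numbers gives (4) for large $N$.

**The case $p=4$.** Here many time scales will push the sum in one hidden direction. Fix $0\le b<c<2$ and a large integer $K$. Let $\lambda$ be the probability law with

$$\lambda\{2^j\}=\lambda\{-2^j\}=\tfrac12\,16^{-j}\qquad(1\le j\le2K)$$

and the remaining mass at zero. Let $Y$ take the values $\pm2^j$ with these same probabilities for $K<j\le2K$, and let $Y=0$ otherwise. Then $\int x^4\,d\lambda=2K$ and $\mathbb EY^4=K$. For $1\le k\le K$ we have the inequality of measures

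$$\mathbb P\{2^{-k}Y\in\cdot\,,\ Y\ne0\}\le16^{-k}\lambda. \tag{6}$$

We can therefore define a variable $Z_k$ with law $\lambda$ that equals $2^{-k}Y$ when $Y\ne0$. On $\{Y=0\}$, draw it from the normalized difference between $\lambda$ and the left side of (6).

If $\int f\,d\lambda=0$, then $\mathbb E[f(Z_k);Y=0]=-\mathbb E[f(Z_k);Y\ne0]$. Since $\mathbb P\{Y\neq0\}\le1/2$, the Cauchy–Schwarz inequality and (6) give

$$\mathbb E\big(\mathbb E[f(Z_k)\mid Y]\big)^2\le2\,\mathbb E[f(Z_k)^2;Y\ne0]\le2\cdot16^{-k}\int f^2\,d\lambda.$$

Consequently

$$\rho(\sigma(Y),\sigma(Z_k))\le2\cdot4^{-k}. \tag{7}$$

Let $M:=\lceil2^KK^{-c}\rceil$ and $n:=M(2^{K+1}-2)$. Divide $\{1,\dots,n\}$ into successive intervals $I_1,\dots,I_K$ with $|I_k|=2^kM$. Generate a real sequence by drawing $Y$ once and then drawing its terms independently given $Y$, using the conditional law of $Z_k$ on $I_k$. When $Y\ne0$, this sequence sums to $KMY$.

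Take $N$ independent such sequences, and let $\zeta_i'$ be $(4KN)^{-1/4}$ times the vector of their $i$-th terms. Then $\zeta_i:=\zeta_i'\mathbb 1\{\|\zeta_i'\|\le1\}$ defines a block.

Given the $N$ copies of $Y$, the vector $\zeta_i$ is independent of its predecessors. By (7) and (F1), for $i\in I_k$ its maximal correlation with them is at most $2\cdot4^{-k}\le8M^2/i^2$. For large $K$, this yields

$$\bar\alpha(t)\le\frac{8M^2}{nt}\le\frac{16K^{-c}}{t}.$$

Also, $\bar\alpha(t)=0$ for $t\ge n$, and $\log n\le2K+1$. Since $c>b$, the first part of (4) holds for large $K$, whatever the value of $N$.

Now fix $K$ and let $N\to\infty$. Each $\|\zeta_i'\|^4$ converges in probability to $1/2$, so with probability tending to one no truncation occurs. The coordinates with $Y\ne0$ contribute to $\|\sum_i\zeta'_i\|^4$ an amount converging to $(KM)^4/4$. Hence, with probability tending to one,

$$n^{-1/2}\Big\|\sum_i\zeta_i\Big\|\ge\frac{KM}{2\sqrt n}\ge\frac{K^{1-c/2}}{2\sqrt2}.$$

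Since $c<2$, this exceeds $L$ when $K$ is large. Lemma 4.1 now gives all the negative assertions of theorem 3.1.

### 4.2. Three inequalities

For $q=2$, the next lemma is the known Hilbert space covariance inequality (see [7, 11]).

**Lemma 4.2.** *Let $2\le q<\infty$ and let $Y$ take values in the unit ball of $L_q(\mu)$. For every σ-algebra $\mathscr A$,*

$$\mathbb E\big\|\mathbb E[Y\mid\mathscr A]-\mathbb EY\big\|_q^{q/2}\le C\,\alpha(\mathscr A,\sigma(Y)).$$

*Proof.* By approximation, assume that $Y$ takes finitely many values in $\ell_q^N$. Write $\alpha$ for the coefficient. On real $\sigma(Y)$-measurable functions, the operator $\mathbb E[\,\cdot\mid\mathscr A]-\mathbb E$ has norm at most $4\alpha$ from $L_\infty(\mathbb P)$ to $L_1(\mathbb P)$. By Grothendieck's inequality, it has norm at most $C\alpha$ from $L_\infty(\ell_2^N)$ to $L_1(\ell_2^N)$. It has norm at most $2$ on $L_\infty(\ell_\infty^N)$. The Riesz–Thorin theorem for mixed norms [1] bounds its norm from $L_\infty(\ell_q^N)$ to $L_{q/2}(\ell_q^N)$ by $C\alpha^{2/q}$. □

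From now on $(\xi_t)$ is centered and stationary. Put

$$\alpha_k:=\alpha(2^k-1),\qquad g_{i,k}:=\mathbb E_{i+1-2^k}\,\xi_i\qquad(k\ge0).$$

As in McLeish's treatment of mixingales [9], write

$$\xi_i=\sum_{k<K}(g_{i,k}-g_{i,k+1})+g_{i,K}. \tag{8}$$

For fixed $k$, the terms $g_{i,k}-g_{i,k+1}$ are martingale differences along each residue class of $i$ modulo $2^k$.

**Lemma 4.3.** *If $\|\xi_0\|\le1$ and $\max\{2,p/2\}\le\nu<\infty$, then*

$$N_\nu(S_{2^K})\le C\,2^{K/2}\sum_{k\le K}2^{k/2}\alpha_k^{1/\nu}.$$

*Proof.* Lemma 4.2 and $\|g_{i,k}\|\le1$ give $N_\nu(g_{i,k})\le C\alpha_k^{1/\nu}$. Sum (8) over $i$. At each level $k<K$, apply (F4) to the $2^k$ residue classes, which have $2^{K-k}$ terms each. For the last term, use the triangle inequality. □

The third inequality is a block version of the telescoping argument used in [6] and [13, chapter 2].

**Lemma 4.4.** *Suppose that $\mathbb E\|\xi_0\|^2<\infty$. For $m=2^k$, let*

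$$c_k:=\max_{j\in\{2,3\}}\mathbb E\Big[\|S_m\|\,\big\|\mathbb E_m(S_{(j+1)m}-S_{jm})\big\|\Big].$$

*Then*

$$2^{-K}\mathbb E\|S_{2^K}\|^2\le C\Big(\mathbb E\|\xi_0\|^2+\sum_{k<K}2^{-k}c_k\Big).$$

*Proof.* Let $n=2^K$, $\psi=\|\cdot\|^2$ and $\eta_i:=\psi'(S_i)-\psi'(S_{i-1})$. By (F4),

$$\psi(S_n)\le C\sum_{j\le n}\|\xi_j\|^2+\sum_{i<j\le n}\langle\eta_i,\xi_j\rangle.$$

The pairs with $j=i+1$ contribute at most $Cn\,\mathbb E\|\xi_0\|^2$ in expectation.

For each other pair, take the largest $k$ for which the dyadic intervals $I\ni i$ and $J\ni j$ of length $2^k$ are distinct and nonadjacent. This partitions the remaining pairs into squares $I\times J$, where $J$ is the translate of $I$ by $2\cdot2^k$ or $3\cdot2^k$. There are at most $2n2^{-k}$ squares of side $2^k$.

The sum $\sum_{i\in I}\eta_i$ telescopes, so its norm is at most $C\|\sum_{i\in I}\xi_i\|$. It is also $\mathscr F_{\max I}$-measurable. Each square therefore contributes at most $Cc_k$ in expectation. □

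### 4.3. Sufficiency

**Lemma 4.5.** *If $\|\xi_0\|\le1$, then*

$$\sup_n\frac{\mathbb E\|S_n\|^2}{n}\le C\begin{cases}\sum_k2^k\alpha_k,&2\le p<4,\\[2pt]\big(\sum_k2^{k/2}\alpha_k^{1/2}\big)^2,&p=4,\\[2pt]\big(\sum_k2^{kp/4}\alpha_k\big)^{4/p},&p>4.\end{cases}$$

*Proof.* It is enough to consider $n$ that are powers of a fixed integer $\ell\ge2$. The general case follows by expanding $n$ in base $\ell$ and using stationarity and the triangle inequality. For $p=4$, the claim is then lemma 4.3 with $\nu=2$.

**The case $p<4$.** Put $b_k:=2^k\alpha_k$. Lemma 4.2 gives $\mathbb E\|\xi_0\|^2\le Cb_0$. When $p=2$ it also gives $2^{-k}c_k\le Cb_k$.

When $2<p<4$, let $\nu:=p/(p-2)>2$, the exponent conjugate to $p/2$. By Hölder's inequality and lemmas 4.2 and 4.3,

$$2^{-k}c_k\le C\alpha_k^{1-1/\nu}N_\nu(S_{2^k})\le C\sum_{j\le k}2^{-(k-j)(1/2-1/\nu)}\,b_k^{1-1/\nu}b_j^{1/\nu}.$$

Since $b_k^{1-1/\nu}b_j^{1/\nu}\le b_k+b_j$, the sum over $k$ is at most $C\sum_kb_k$. Lemma 4.4 finishes this case.

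**The case $p>4$.** Put $\nu:=p/2>2$ and $A:=\sum_k2^{kp/4}\alpha_k$. We first show that, when $m$ is a power of two,

$$v_m:=N_\nu\big((\mathbb E_0S_m^2)^{1/2}\big)\le CA^{1/\nu}\sqrt m. \tag{9}$$

Let $n=2^K$, and let $i$ range over $n\le i<2n$. Define the following functions, of which $h$ is deterministic:

$$U_K:=\sum_i\xi_i,\qquad x_k:=\Big(\frac1n\sum_i\mathbb E_0g_{i,k}^2\Big)^{1/2},$$

$$h:=(\mathbb E|\xi_0|^p)^{1/p},\qquad e:=\Big(\frac1n\sum_i|\mathbb E_0\xi_i^2-\mathbb E\xi_i^2|\Big)^{1/2}.$$

For these $i$, all the σ-algebras in (8) contain $\mathscr F_0$. Jensen's inequality gives $x_k\le h+e$ for $k\le K$. Put $y_k:=\min\{x_k,h\}$. Conditional orthogonality within residue classes, followed by Cauchy–Schwarz across the classes, gives pointwise

$$n^{-1/2}(\mathbb E_0U_K^2)^{1/2}\le\sum_{k\le K}2^{k/2}x_k\le\sum_{k\le K}2^{k/2}y_k+C2^{K/2}e. \tag{10}$$

Apply lemma 4.2 to $\xi_i^2$ in $L_{p/2}$. By convexity,

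$$\mathbb E\|2^{K/2}e\|^\nu=2^{Kp/4}\,\mathbb E\|e^2\|_{p/2}^{p/4}\le C2^{Kp/4}\alpha_K\le CA. \tag{11}$$

For the other term in (10) we use the pointwise inequality

$$\Big(\sum_k2^{k/2}y_k\Big)^p\le C\sum_k2^{kp/2}h^{p-4}y_k^4. \tag{12}$$

To prove it, assume by homogeneity that $h=1$ and that the sum on the right equals $\Theta^p>0$. With $z_k:=2^{k/2}/\Theta$, we have $2^{k/2}y_k\le\Theta\min\{z_k,z_k^{1-p/4}\}$. These bounds sum to at most $C\Theta$, because $p>4$.

Since $\|h\|\le1$, multiplication by $w:=h^{(p-4)/4}$ is a contraction from $L_p$ to $L_4$. Jensen's inequality in $L_2(\mu)$ and lemma 4.2, applied to $w\xi_i$ in $L_4$, give

$$\mathbb E\|wx_k\|_4^2\le\frac1n\sum_i\mathbb E\|wg_{i,k}\|_4^2\le C\alpha_k.$$

Integrating (12) over $\mu$ and taking square roots, we obtain

$$\mathbb E\Big\|\sum_k2^{k/2}y_k\Big\|^\nu\le C\sum_k2^{kp/4}\,\mathbb E\|wx_k\|_4^2\le CA.$$

With (10) and (11), this shows that $N_\nu((\mathbb E_0U_K^2)^{1/2})\le CA^{1/\nu}2^{K/2}$. We also have

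$$N_\nu((\mathbb E_0\xi_m^2)^{1/2})\le N_\nu(\xi_0)\le CA^{1/\nu}.$$

Since $S_{2^K}=U_0+\dots+U_{K-1}+\xi_{2^K}$, inequality (9) follows.

We pass from conditional variances to moments by an induction over scales, in the spirit of Merlevède and Peligrad [10]. For $x,y\in L_p$,

$$\|x+y\|^\nu\le\|x\|^\nu+\|x\|^{-\nu}\int|x|^{p-2}(\nu xy+Cy^2)\,d\mu+C\|y\|^\nu, \tag{13}$$

where the middle term is zero if $x=0$. When $0<\|y\|\le\|x\|$, this follows by integrating

$$|x+y|^p\le|x|^p+p|x|^{p-2}xy+C|x|^{p-2}y^2+C|y|^p$$

and using the tangent line bound for the square root at $\|x\|^p$. When $\|y\|>\|x\|$, the last term of (13) dominates both the left side and the term linear in $y$.

Let $\ell$ and $m$ be powers of two, and put $H:=\max_{j\le\ell}N_\nu(S_{jm})$. Apply (13) with $x=S_{(j-1)m}$ and $y=S_{jm}-x$. Condition on $\mathscr F_{(j-1)m}$, use Hölder's inequality, and sum over $j$. Since $|\mathbb E_0S_m|\le(\mathbb E_0S_m^2)^{1/2}$, the result is

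$$H^\nu\le C\ell\big(H^{\nu-1}v_m+H^{\nu-2}v_m^2+N_\nu(S_m)^\nu\big).$$

Hence

$$N_\nu(S_{\ell m})\le C\ell v_m+C\ell^{1/\nu}N_\nu(S_m),$$

with $C$ independent of $\ell$. As $\nu>2$, we can fix $\ell$ with $C\ell^{1/\nu}\le\frac12\ell^{1/2}$. By (9), the numbers $u_j:=\ell^{-j/2}N_\nu(S_{\ell^j})$ then satisfy $u_{j+1}\le\frac12u_j+CA^{1/\nu}$. Since $u_0\le CA^{1/\nu}$, we conclude that $\sup_ju_j\le CA^{1/\nu}$. □

It remains to deduce the CLT. Let $(\xi_t)$ be ergodic with $\|\xi_0\|\le1$, and assume the series condition in the relevant part of theorem 3.1. By Cauchy condensation, the corresponding series in lemma 4.5 converges.

Given $\eta>0$, choose a compact set $G$ with $\mathbb P\{\xi_0\notin G\}\le\eta$. Write

$$x=f(x)+r(x)+x\mathbb 1\{x\notin G\},$$

where $f$ is Borel with finite range and $\|r(x)\|\le\eta$. Evaluate the three terms at $\xi_t$ and center them.

The second sequence is bounded by $2\eta$. The third is bounded by $2$, and its coefficients are at most $\min\{\alpha(t),\eta\}$ for every $t\ge0$. By lemma 4.5 and dominated convergence, the normalized sums of both tend to zero in mean square as $\eta\to0$, uniformly in $n$.

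The normalized sums of the first sequence lie in a finite-dimensional space and are tight by (F3). It follows that $n^{-1/2}S_n$ is tight in $L_p$. Applying (F3) to each continuous linear functional shows that there is only one limit law and that it is centered Gaussian. This proves theorem 3.1.

## 5. Proof of theorem 3.2

We may assume that $\xi_0$ is not almost surely zero. Since $\int_0^uQ^2\ge u\,\mathbb E\|\xi_0\|^2$, condition (2) gives $\sum_t\alpha_\infty(t)<\infty$. In particular, the sequence is ergodic.

We estimate $c_k$ in lemma 4.4, now applying lemma 4.2 to a whole block sum. This is the step that the one-point coefficient does not allow. For $m=2^k$ and $j\in\{2,3\}$, put

$$U:=S_m,\quad V:=S_{(j+1)m}-S_{jm},\quad\sigma^2:=\mathbb E\|U\|^2,\quad\tau_k:=\alpha_\infty(m).$$

If $\sigma$ or $\tau_k$ is zero, then $c_k=0$. Otherwise, let $M>0$, $V':=V\mathbb 1\{\|V\|\le M\}$ and $V'':=V-V'$. Since $\mathbb EV=0$,

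$$\begin{aligned}\mathbb E\big[\|U\|\|\mathbb E_mV\|\big]\le{}&M\,\mathbb E\|\mathbb E_mV'-\mathbb EV'\|+\mathbb E\big[\|U\|\mathbb 1\{\|U\|>M\}\|V\|\big]\\&+\mathbb E\big[\|U\|\|V''\|\big]+\mathbb E\|U\|\,\mathbb E\|V''\|.\end{aligned}$$

By lemma 4.2, the first term is at most $CM^2\tau_k^{2/p}$. By (F2), each of the other three is at most $\sigma^3/M+4\int_0^{\tau_k}Q_{\|U\|}^2$.

The expression

$$\Big(\int_0^\tau Q_Z^2\Big)^{1/2}=\sup\big\{(\mathbb E[Z^2\varphi])^{1/2}:0\le\varphi\le1,\ \mathbb E\varphi\le\tau\big\}$$

is monotone and subadditive in $|Z|$. Therefore $\int_0^{\tau_k}Q_{\|U\|}^2\le m^2\int_0^{\tau_k}Q^2$. Setting $\kappa:=2/(3p)$ and $M:=\sigma\tau_k^{-\kappa}$, we obtain

$$c_k\le C\tau_k^\kappa\sigma^2+Cm^2\int_0^{\tau_k}Q^2.$$

Let $s_k:=2^{-k}\mathbb E\|S_{2^k}\|^2$. Since $\sum_k2^k\int_0^{\tau_k}Q^2\le2D$, lemma 4.4 yields

$$s_K\le CD+C\sum_{k<K}\tau_k^\kappa s_k.$$

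The discrete Gronwall inequality and binary expansion of $n$ now give

$$\sup_n\frac{\mathbb E\|S_n\|^2}{n}\le CD\exp\Big(C\sum_{k\ge0}\alpha_\infty(2^k)^\kappa\Big). \tag{14}$$

The series in the exponent converges because $\alpha_\infty(2^k)=O(2^{-k})$.

Choose Borel maps $f_j$ with finite range such that $f_j(x)\to x$ and $\|x-f_j(x)\|\le\|x\|$. Apply (14) to the centered version of $\xi_t-f_j(\xi_t)$. Its coefficients are at most $\alpha_\infty(t)$. The rearrangement of its norm is bounded by $Q+\mathbb E\|\xi_0\|$ and tends to zero on $(0,1)$ as $j\to\infty$. By dominated convergence, its value of $D$ tends to zero.

Thus $n^{-1/2}S_n$ is uniformly approximated in mean square by tight finite-dimensional sequences. Tightness and the Gaussian limit follow from (F3), as at the end of section 4. This proves theorem 3.2.
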